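# Coalitions Decide Convergence in Distributed Convex Optimization with Distance-Dependent Interactions over Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed convex optimization over random networks in which the weight of a link decays with the distance between the states of its two agents. Without strong convexity, a group of agents may run away, and the farther it goes the less it listens. We ask *which costs* allow this to happen. The answer depends on *coalitions*. If the summed cost of every connected coalition attains its minimum, then the distributed subgradient algorithm converges almost surely to an optimal solution. This holds for every decay law when link outages have bounded length, and for every regular decay law when they are random. On complete graphs and rings the condition is also necessary, and it is not enough that each agent's own cost attains its minimum. For Cucker–Smale weights with exponent $\beta$ and step sizes $t^{-\zeta}$, $1/2<\zeta<1$, we determine the critical exponent of an individual problem on these graphs. It is $\beta_c=(2+s)/(2(1-\zeta))$, where $s$ measures how quickly the steepest coalition cost flattens at infinity. As an application, logistic regression with locally separable data converges under every Cucker–Smale weight but can diverge under a Gaussian weight.

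## 1 Introduction

In distributed optimization, agents minimize the sum of their private costs by combining local subgradient steps with averaging over a network [1]. In models of flocks, opinions and mobile robots, the averaging weights are *state-dependent*: an agent pays less attention to a neighbor whose state is far from its own. The standard example is the Cucker–Smale weight [2], which decays like $r^{-2\beta}$ with the distance $r$.

Optimization with such weights has been studied by Alaviani and Elia [3] over time-varying networks and by Alaviani and Kelkar [4] over random networks. There, every local cost is strongly convex. This confines the states to a ball on which the weights are bounded below, so their decay plays no role. Relaxing strong convexity is left open in [4].

Lobel, Ozdaglar and Feijer [5] let the *probability* of a link decay polynomially with distance. They show that a constant step size can diverge, and they prove convergence when the step sizes vanish fast enough or the constraint sets are compact. Verma et al. [6] allow general state dependence, but require a contraction factor that is uniform in the state. Cluster formation and decay thresholds have been studied for alignment models without costs; see, e.g., [7], [8]. To our knowledge, no earlier work asks *for which costs the decay of the weights matters*.

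This paper answers that question. Agents that are close lock together, since their attraction persists while the step size vanishes. A locked group then moves like one agent carrying the summed cost. We prove the following.

- The network always settles into connected clusters whose mutual links grow infinitely long (Proposition 1).
- If every connected coalition has a minimizer, there is only one cluster, and it converges to an optimal solution. On complete graphs and rings this condition is exact (Theorem 1).
- When some coalition has no minimizer, its rate of escape determines the critical Cucker–Smale exponent of the given problem (Theorem 2).

The main difficulty lies in Theorem 2. Under switching links there is no decreasing energy, and a coalition without a minimizer offers no fixed comparison point. We move the comparison point with the shortest link between clusters, and show that the dissipation pays for every such move.

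Sections 2 and 3 contain preliminaries and the problem formulation. Section 4 presents the algorithm and the results, Section 5 gives examples, and Section 6 concludes. Longer proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean norm on $\mathbb R^n$ and $\mathbb R^{mn}$. The letters $c,C$ denote positive constants that may change from line to line and do not depend on time.

## 2 Preliminaries

**Definition 1.** A *kernel* is a continuous nonincreasing function $\psi:[0,\infty)\to(0,1]$. It is *regular* if there is $N$ such that $\psi(2r)\ge\psi(r)^N$ for all large $r$.

Exponential and Gaussian kernels are regular, and so is the Cucker–Smale kernel
$$\psi(r)=\frac{Q}{(r_0^2+r^2)^{\beta}},\qquad Q,r_0>0,\quad \beta\ge0.\tag{1}$$

Let agent $i\in\mathcal V=\{1,\dots,m\}$ have a convex $G$-Lipschitz cost $f_i:\mathbb R^n\to\mathbb R$.

**Definition 2.** A *coalition* is a nonempty set $S\subseteq\mathcal V$, and its cost is $f_S=\sum_{i\in S}f_i$. Put
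$$M_S(\rho)=\min_{\|\xi\|\le\rho}f_S(\xi),\qquad \Gamma_S(\rho)=M_S(\rho)-M_S(2\rho).$$
The *flatness exponents* $\underline s_S$ and $\overline s_S$ are the lower and upper limits of $\log(1/\Gamma_S(\rho))/\log\rho$ as $\rho\to\infty$, where $\log(1/0)=\infty$.

Since $\Gamma_S(\rho)\le mG\rho$, both exponents lie in $[-1,\infty]$. If $f_S$ has a minimizer, both equal $\infty$. If it has none, then $\Gamma_S(\rho)>0$ for all $\rho>0$, because a local minimizer is global. For semialgebraic costs the two exponents coincide, since $\Gamma_S$ is then eventually zero or asymptotic to a multiple of a power. Summing $\Gamma_S$ over dyadic scales gives, for $\rho\ge1$,
$$\begin{aligned}M_S(\rho)-\inf f_S&\le C\rho^{-s'}&&\text{if }0<s'<\underline s_S,\\ f_S(0)-M_S(\rho)&\le C\rho^{\theta}&&\text{if }\theta>\max\{0,-\underline s_S\}.\end{aligned}\tag{2}$$

## 3 Problem Formulation

The agents are the nodes of a connected undirected graph $\mathcal G$, with $m\ge2$. They seek to minimize $F=f_{\mathcal V}$. A coalition is *connected* if it induces a connected subgraph. For $x=(x_1,\dots,x_m)$ we write $f(x)=\sum_if_i(x_i)$.

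**Assumption 1.** *Each $f_i$ is convex and $G$-Lipschitz, and the set of minimizers of $F$ is nonempty and bounded.*

At time $t$, agent $i$ has state $x_{i,t}$, and the edge $ij$ has length $r_{ij,t}=\|x_{i,t}-x_{j,t}\|$ and weight
$$w_{ij,t}=a_{ij,t}\,\psi(r_{ij,t}).$$
Here $\psi$ is a kernel, and $a_{ij,t}=a_{ji,t}\in[0,1]$ is the random *activity* of the edge. Non-edges have activity zero. Fix an integer $B\ge1$ and a number $\underline a>0$. The *window* $\{kB,\dots,(k+1)B-1\}$ is *good* if every edge has activity at least $\underline a$ at some time in it.

**Assumption 2.** *There are $\gamma,p>0$ such that $\psi(0)\sum_ja_{ij,t}\le1-\gamma$ for all $i,t$, and every sufficiently late window is good with probability at least $p$, given the activities before it.*

The network is *always on* if $a_{ij,t}\ge\underline a$ for all edges and all times. In that case we take $B=p=1$.

**Remark 1.** Assumption 2 allows independent link failures and the dependent failures of [4, Example 1]. It is stronger than the requirement in [4] that links occur infinitely often. Some quantitative recurrence is needed: if the link between two agents with costs $|\xi-1|$ and $|\xi+1|$ falls silent for long enough, each returns close to its own minimizer. The same happens with quadratic costs, so we do not rely on the convergence theorems of [4].

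**Problem 1.** *For which costs do the agents reach an optimal solution whatever the kernel is? For the other costs, how large may the exponent in (1) be?*

## 4 Algorithm and Its Convergence

We consider the algorithm
$$x_{i,t+1}=x_{i,t}+\sum_jw_{ij,t}(x_{j,t}-x_{i,t})-\alpha_tg_{i,t},\qquad g_{i,t}\in\partial f_i(x_{i,t}).\tag{3}$$
This is the distributed algorithm of [4, Corollary 1], with its relaxation factor absorbed into the activities and its gradient gain absorbed into the costs. We say that (3) *converges* if all states tend to one minimizer of $F$. It *splits along $S$* if $\|x_{i,t}-x_{j,t}\|\to\infty$ for all $i\in S$, $j\notin S$. Put $A_t=\sum_{u<t}\alpha_u$.

**Assumption 3.** *$\alpha_t>0$, $A_t\to\infty$, and $\alpha_t=O(t^{-\zeta})$ for some $\zeta\in(1/2,1)$.*

**Assumption 4.** *The kernel is regular, or $p=1$.*

If the kernel is regular, let $\ell_t=\lceil K\log(t+2)\rceil\ge2$, with $K$ large. Otherwise let $\ell_t=2B$. We call $\{t,\dots,t+\ell_t-1\}$ the *stretch* at $t$. In the first case, a late stretch contains no good window with probability at most $(1-p)^{\ell_t/B-2}=O(t^{-2})$. Hence, in both cases, almost surely every late stretch contains a good window. We fix such a realization, and all further arguments are deterministic.

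### 4.1 Formation of Clusters

Let $\mathcal P$ be a partition of $\mathcal V$ into connected coalitions, called *blocks*. An edge between different blocks is a *cross edge*. Let $\Pi$ be the orthogonal projection of $\mathbb R^{mn}$ onto the vectors that are constant on each block. Define
$$y_t=\Pi x_t,\qquad \delta_t=\|x_t-y_t\|,\qquad \varepsilon_t=\sqrt m\,G\alpha_t+\sqrt2\,I_t,$$
$$I_t=\sum_{\text{cross }ij}w_{ij,t}\,r_{ij,t},\qquad \Delta_t=\sum_{\text{cross }ij}w_{ij,t}\,r_{ij,t}^2 .$$
Thus $I_t$ is the total force between blocks and $\Delta_t$ is their dissipation.

**Lemma 1.** *There is $c_*\in(0,1]$, depending only on $m,B,\gamma,\underline a$, with the following properties.*

*(i) We always have $\delta_{t+1}\le\delta_t+\varepsilon_t$. If $[u,v)$ contains a good window and the edges inside blocks have length at most $R$ during $[u,v)$, then*
$$\delta_v\le(1-c_*\psi(R))\,\delta_u+\sum_{t=u}^{v-1}\varepsilon_t .$$

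*(ii) Let $T$ be large and $\delta_T\le R$. Let $\bar\varepsilon_t$ be nonincreasing, with $\ell_t\bar\varepsilon_t\le c_*R\psi(3R)$ for $t\ge T$. Suppose that $\varepsilon_t\le\bar\varepsilon_t$ whenever $t\ge T$ and $\delta_t\le2R$. Then $\delta_t\le2R$ for all $t\ge T$. If also the sum of $\varepsilon_u$ over the stretch at $t$ tends to zero, then $\delta_t\to0$.*

*Proof.* See Appendix A.

**Proposition 1.** *Under Assumptions 1–4, almost surely there is a partition $\mathcal P$ into connected coalitions such that:*

- *$\delta_t\to0$, and the sum of $\varepsilon_u$ over the stretch at $t$ tends to zero;*
- *for every $N$, all cross edges satisfy $\psi(r_{ij,t})\le\ell_t^{-N}$ for large $t$. In particular, $r_{ij,t}\to\infty$.*

*Proof.* See Appendix B.

Let $L_t$ be the Laplacian of the cross edges with weights $w_{ij,t}$, and put $P_t=\Pi L_tx_t$. Then $\|P_t\|\le\sqrt2I_t$, and the block means obey
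$$y_{t+1}=y_t-\alpha_t\Pi g_t-P_t .$$

**Lemma 2.** *Let $z=\Pi z$.*

*(i) For any partition, with $e_t=4\sqrt m\,G\alpha_t\delta_t+2mG^2\alpha_t^2+4I_t^2$,*
$$\|y_{t+1}-z\|^2\le\|y_t-z\|^2-2\alpha_t(f(y_t)-f(z))-2\langle P_t,y_t-z\rangle+e_t.\tag{4}$$

*(ii) For the partition of Proposition 1, there is a time, independent of $z$, after which all $u\le v$ satisfy*
$$\sum_{t=u}^{v-1}e_t\le1+\sum_{t=u}^{v-1}I_t.\tag{5}$$
*If, moreover, all cross edges have length at least $12\|z\|+4$ during $[u,v)$, then*
$$\|y_v-z\|^2\le\|y_u-z\|^2-2\sum_{t=u}^{v-1}\alpha_t(f(y_t)-f(z))-\frac34\sum_{t=u}^{v-1}\Delta_t+1.\tag{6}$$

*Proof.* See Appendix C.

### 4.2 Escape of a Coalition

Suppose $f_S$ has no minimizer. Let $\varrho_t$ be the largest integer $j\ge1$ with $A_t\Gamma_S(j)\ge13mj^2$, and let $\varrho_t=0$ if there is none. This sequence is finite, nondecreasing and unbounded, and it does not depend on the kernel. It estimates how far $S$ would travel on its own by time $t$.

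By Assumption 1, there is $c_1\in(0,1/4]$ such that
$$F(\xi)\ge F(0)+4mGc_1\|\xi\|\quad\text{for all large }\|\xi\|.\tag{7}$$

**Proposition 2.** *Let Assumptions 1–3 hold and let the network be always on. Suppose that $S$ and its complement are connected, and that $f_S$ has no minimizer. Suppose that $r\psi(r)$ is eventually nonincreasing and tends to zero, and that*
$$\sum_t\psi(c_1\varrho_t)<\infty,\qquad c_*R\psi(3R)\ge2\sqrt m\,G\sup_t\alpha_t\quad\text{for some }R>0.\tag{8}$$
*Then there is an initial state from which (3) splits along $S$.*

*Proof.* See Appendix D.

The first condition in (8) says that the coalition outruns the kernel. The second keeps each of the two groups together.

### 4.3 Convergence for Every Kernel

**Theorem 1.** *Let Assumptions 1 and 3 hold.*

*(a) Suppose that $f_S$ has a minimizer for every connected coalition $S$. Then, for every kernel and network satisfying Assumptions 2 and 4, algorithm (3) converges almost surely from every initial state.*

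*(b) Suppose that $S$ and its complement are connected and that $f_S$ has no minimizer. Then, for every always-on network, there are a kernel satisfying Assumption 2 and an initial state for which (3) splits along $S$.*

*Consequently, on an always-on complete graph or ring, (3) converges for every admissible kernel and every initial state if and only if every connected coalition has a minimizer.*

*Proof.* We prove (a) in three steps.

*Step 1: The agents form clusters.* Let $\mathcal P$ be given by Proposition 1.

*Step 2: There is only one cluster.* Otherwise there is a cross edge, and so $\|y_t\|\to\infty$. Let $z$ equal a minimizer of $f_S$ on each block $S$. Then $f(y_t)\ge f(z)$ for all $t$. The cross edges eventually exceed $12\|z\|+4$, so (6) shows that $y_t$ is bounded. This is a contradiction.

*Step 3: A single cluster converges.* Now $P_t=0$ and $I_t=0$, so $\sum e_t<\infty$ by (5). Apply (4) with every component of $z$ equal to a minimizer of $F$. It shows that $\|y_t-z\|$ converges and that $\sum\alpha_t(f(y_t)-\min F)<\infty$. Since $A_t\to\infty$, some cluster point of $y_t$ is optimal. Taking it as $z$ gives $y_t\to z$. Finally, $\delta_t\to0$ gives $x_t\to z$.

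For (b), take $\gamma=1/m$ and $\psi=1/m$ on $[0,3R]$, with $R$ large enough for the second condition in (8). Beyond $3R$, let $r\psi(r)$ decrease continuously to zero, fast enough for the first condition. This is possible because $\varrho_t\to\infty$. Now apply Proposition 2.

In a complete graph or a ring, every proper connected coalition has a connected complement. This gives the last assertion. ∎

### 4.4 The Critical Cucker–Smale Exponent

**Theorem 2.** *Let Assumptions 1–3 hold, and let $\psi$ be the kernel (1).*

*(a) Let $s$ be the minimum of $\underline s_S$ over all connected coalitions. If $2\beta(1-\zeta)<2+s$, then (3) converges almost surely from every initial state.*

*(b) Let the network be always on, and let $\alpha_t=(t_0+t)^{-\zeta}$. Suppose that $S$ and its complement are connected and that $2\beta(1-\zeta)>2+\overline s_S$. Then, for every sufficiently large $t_0$, algorithm (3) splits along $S$ from some initial state.*

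*Consequently, on complete graphs and rings, whenever the lower and upper flatness exponents coincide, the critical exponent is*
$$\beta_c=\frac{2+s}{2(1-\zeta)}.$$

*Proof.* Part (a) follows the three steps of Theorem 1, with Step 2 replaced by Lemma 3 in Appendix E.

For (b), choose $s''>\overline s_S$ with $2\beta(1-\zeta)>2+s''$. Then $\Gamma_S(j)\ge j^{-s''}$ for large $j$. Hence $f_S$ has no minimizer, and $\varrho_t\ge ct^{(1-\zeta)/(2+s'')}$ for large $t$. This gives the first condition in (8). The second holds with $R=1$ when $t_0$ is large. Since $\beta>1$, the function $r\psi(r)$ eventually decreases to zero, and Proposition 2 applies. ∎

**Remark 2.** The formula compares two distances. By time $t$, the fastest coalition travels about $t^{(1-\zeta)/(2+s)}$, while the kernel can close a gap of about $t^{1/(2\beta)}$. Steps of order $1/t$ satisfy Assumption 3 for every $\zeta<1$, so they work for every $\beta$.

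## 5 Examples

**Example 1** *(A pair escapes although neither member would).* Take three agents on a triangle, $n=2$, and $s>0$. Let $H(u)=u^{-s}$ for $u\ge1$ and $H(u)=1+s(1-u)$ for $u<1$. Set
$$f_1(\xi)=\max\{H(\xi_1)+\xi_2,0\},\qquad f_2(\xi)=\max\{H(\xi_1)-\xi_2,0\},\qquad f_3(\xi)=\|\xi\|.$$
Every agent has a minimizer, and so does every coalition containing agent 3. However, $f_1+f_2\ge2H(\xi_1)$, with equality when $\xi_2=0$. Hence $M_{\{1,2\}}(\rho)=2\rho^{-s}$ for $\rho\ge1$, and the critical exponent is $(2+s)/(2(1-\zeta))$. Every value above $1/(1-\zeta)$ therefore occurs for costs that individually have minimizers.

**Example 2** *(Robust regression).* Let the local costs be sums of absolute, hinge or Huber losses of affine functions, and let Assumption 1 hold. Each $f_S$ is nonnegative and is quadratic on each of finitely many polyhedra covering $\mathbb R^n$. It attains its minimum by the Frank–Wolfe theorem, which states that a quadratic bounded below on a polyhedron attains its infimum there [9]. So Theorem 1(a) applies, even when no single agent has enough data to determine the solution.

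**Example 3** *(Logistic regression).* Let each $f_i$ be a sum of terms $\log(1+e^{-\langle b_k,\xi\rangle})$, and let Assumption 1 hold. We use the decomposition of the data in [10].

Given $S$, choose $d$ with $\langle b_k,d\rangle\ge0$ for all data of $S$ and with as many strict inequalities as possible. By maximality, the loss of the data orthogonal to $d$ is coercive on their span, so it has a minimizer $\bar\xi$. Therefore $f_S(\bar\xi+\rho d)-\inf f_S=O(e^{-c\rho})$, and $\underline s_S=\infty$. By Theorem 2(a), *every Cucker–Smale kernel gives convergence*.

Now let the network be an always-on complete graph, and suppose that the data of one agent $i$ are strictly separable. Moving the minimizer over the ball of radius $\rho\ge1$ by a unit separating vector gives $\Gamma_{\{i\}}(\rho)\ge ce^{-C\rho}$. For $\alpha_t=(t_0+t)^{-\zeta}$, it follows that $\varrho_t\ge c\log t$ for large $t$. The kernel $\psi(r)=e^{-r^2}/m$ then satisfies (8) when $t_0$ is large. Thus, *under a Gaussian kernel, agent $i$ leaves the network for good* from some initial state.

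## 6 Conclusions and Future Work

Whether decaying attention can defeat distributed optimization is decided by the costs of coalitions. Attainment of their minima rules out escape, and their flatness at infinity determines the critical Cucker–Smale exponent.

Several cases are not settled here. We do not treat $\beta=\beta_c$, directed networks, step sizes with $\zeta\le1/2$, or irregular kernels with unbounded outages. On general graphs, the convergence results involve all connected coalitions, whereas the divergence results involve only those with connected complement. Closing this gap would be of interest.

## Appendix A

*Proof of Lemma 1.* (i) We use the standard quadratic Lyapunov argument for averaging; cf. [11]. Let $\Lambda_t$ be the Laplacian of the edges inside blocks, with the realized weights. Then $x_{t+1}=(\mathrm{Id}-\Lambda_t)x_t+d_t$ with $\|d_t\|\le\varepsilon_t$. The eigenvalues of $\Lambda_t$ lie in $[0,2(1-\gamma)]$, so $\mathrm{Id}-\Lambda_t$ is nonexpansive. It also commutes with $\Pi$. It therefore suffices to show that the product over a good window contracts $\ker\Pi$ by the factor $1-c_*\psi(R)$.

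Number the times of the window from $0$. Let $v_0\in\ker\Pi$ and $v_{t+1}=(\mathrm{Id}-\Lambda_t)v_t$. Put $q_t=\langle\Lambda_tv_t,v_t\rangle$ and $q=\sum_{t<B}q_t$. Then
$$\|v_{t+1}-v_t\|^2\le2q_t,\qquad \|v_t\|^2-\|v_{t+1}\|^2\ge2\gamma q_t .$$
Each edge $ij$ inside a block satisfies $\|v_{i,t}-v_{j,t}\|^2\le q/(\underline a\psi(R))$ at some time $t$ of the window. Also $\|v_t-v_0\|^2\le2Bq$. Since the blocks are connected and $v_0$ has zero block means, $\|v_0\|^2\le Cq/\psi(R)$. Hence $\|v_B\|^2\le(1-c\psi(R))\|v_0\|^2$, as required.

(ii) Consider consecutive stretches starting at $T$. If $\delta\le R$ at the start of a stretch, then induction gives $\delta\le R+c_*R\psi(3R)\le2R$ throughout it. Edges inside blocks then have length at most $\sqrt2\cdot2R\le3R$. By (i), $\delta\le R$ again at the start of the next stretch. The last assertion follows from the same recursion, whose contraction factor $1-c_*\psi(3R)$ is fixed. ∎

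## Appendix B

*Proof of Proposition 1.* We distinguish two cases.

*Case 1: $\limsup_{r\to\infty}r^{3/2}\psi(r)>0$.* Take the partition with one block. Then $\varepsilon_t\le Ct^{-\zeta}$, and $\delta_t\le\delta_0+CA_t\le\sqrt t$ for large $t$. There are arbitrarily large $R$ with $R\psi(3R)\ge cR^{-1/2}$. For $T=\lfloor R^2\rfloor$ we have $\delta_T\le R$ and $\sup_{t\ge T}\ell_tt^{-\zeta}=O(R^{-1})$. So Lemma 1(ii) applies for large $R$, and $\delta_t\to0$.

*Case 2: $r^{3/2}\psi(r)\to0$.* Then
$$r\psi(r)\le C\psi(r)^{1/3}\quad\text{for all }r.\tag{9}$$
Moreover, for any $N$ and $C'$ there is $N'$ such that, for all $r$ and $t$,
$$\psi(r)\ge\ell_t^{-N}\ \Longrightarrow\ \psi(C'r+C')\ge\ell_t^{-N'}.\tag{10}$$
For a regular kernel, this follows by iterating Definition 1 and using $\ell_t\ge2$. For constant $\ell_t$, it holds because the premise bounds $r$.

Call a partition into connected coalitions *recurrent* if, for some $N$, we have $\psi(\delta_t)\ge\ell_t^{-N}$ infinitely often. The partition into singletons is recurrent. Let $\mathcal P$ be a recurrent partition with the fewest blocks.

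Merging two blocks along a cross edge $ij$ gives a partition whose disagreement is at most $C(\delta_t+r_{ij,t})$. By (10) and the minimality of $\mathcal P$, for every $N'$ and all large $t$,
$$\psi(\delta_t)\ge\ell_t^{-N'}\ \Longrightarrow\ \psi(r_{ij,t})<\ell_t^{-N'}\ \text{ for all cross edges}.\tag{11}$$

By recurrence and (10), there are $N$ and arbitrarily large times $T$ such that $R=\delta_T+1$ satisfies $\psi(3R)\ge\ell_T^{-N}$. Fix $N'\ge N$, and let $T$ be large in terms of $N'$. If $t\ge T$ and $\delta_t\le2R$, then the premise of (11) holds. By (9),
$$\varepsilon_t\le\bar\varepsilon_t:=C\big(t^{-\zeta}+\ell_t^{-N'/3}\big),$$
where $C$ does not depend on $N'$. Choosing first $N'$ and then $T$ large, we obtain
$$\ell_t\bar\varepsilon_t\le c_*\ell_t^{-N}\le c_*R\psi(3R)\quad\text{for all }t\ge T.$$
Lemma 1(ii) gives $\delta_t\le2R$ for all $t\ge T$.

Now the premise of (11) holds for every $N'\ge N$ and all $t\ge T$. This proves the assertion on cross edges. By (9), the sum of $\varepsilon_u$ over the stretch at $t$ tends to zero. Lemma 1(ii) then gives $\delta_t\to0$. ∎

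## Appendix C

*Proof of Lemma 2.* (i) By convexity and the Lipschitz bound,
$$\langle\Pi g_t,y_t-z\rangle=\langle g_t,y_t-z\rangle\ge f(y_t)-f(z)-2\sqrt m\,G\delta_t .$$
Also $\|\alpha_t\Pi g_t+P_t\|^2\le2mG^2\alpha_t^2+4I_t^2$. Expanding the square gives (4).

(ii) Cut $[u,v)$ into consecutive stretches starting at $u=u_0<u_1<\cdots$, the last possibly incomplete. Let $E_k$ be the sum of $\varepsilon_t$ over the $k$th piece. The sum of $\alpha_t$ over that piece is at most $\omega(u_k)$, where $\omega(t)=Ct^{-\zeta}\log t$ is eventually decreasing and square-summable.

Since $\delta_t\to0$, Lemma 1(i) gives $\delta_{u_{k+1}}\le(1-c_*\psi(1))\delta_{u_k}+E_k$. Summing the resulting geometric series, we get
$$\begin{aligned}\sum_{t=u}^{v-1}\alpha_t\delta_t&\le\sum_k\omega(u_k)(\delta_{u_k}+E_k)\le C\omega(u)\delta_u+C\sum_k\omega(u_k)E_k\\&\le C\omega(u)\delta_u+C\sum_{t\ge u}\omega(t)^2+C\omega(u)\sum_{t=u}^{v-1}I_t .\end{aligned}$$
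Together with $\sum\alpha_t^2<\infty$ and $I_t\to0$, this proves (5) for large $u$.

For large $t$ we also have
$$\langle P_t,y_t\rangle\ge\sum_{\text{cross }ij}w_{ij,t}\,r_{ij,t}\big(r_{ij,t}-\sqrt2\,\delta_t\big)\ge\tfrac12\Delta_t .$$
Under the stated bound on the lengths, it follows that
$$-2\langle P_t,y_t-z\rangle+I_t\le-\Delta_t+(2\sqrt2\|z\|+1)I_t\le-\tfrac34\Delta_t .$$
Summing (4) and using (5) gives (6). ∎

## Appendix D

*Proof of Proposition 2.* Use the partition $\{S,S^c\}$, and put $\mu(\rho)=M_S(\rho)+M_{S^c}(\rho)$. Let $z(\rho)$ be the block-constant vector whose value on $S$ attains $M_S(2\rho)$ and whose value on $S^c$ attains $M_{S^c}(\rho)$. Then
$$f(z(\rho))=\mu(\rho)-\Gamma_S(\rho)<\mu(\rho)\le F(0),\qquad\|z(\rho)\|\le2\sqrt m\,\rho .$$
Start from $x_0=z(\bar\rho)$, with $\bar\rho$ large, and put $\rho_t=\max\{\bar\rho,\varrho_t\}$. Constants below do not depend on $\bar\rho$. We prove by induction that
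$$\delta_t\le R,\qquad\|x_{i,t}-x_{j,t}\|\ge c_1\rho_t\quad(i\in S,\ j\notin S).\tag{12}$$
Suppose (12) holds at all times $u<t$.

*Step 1: The perturbations are small.* Since $r\psi(r)$ is eventually nonincreasing, $I_u\le m^2c_1\rho_u\psi(c_1\rho_u)$ for $u<t$. This bound tends to zero uniformly as $\bar\rho\to\infty$. So (8) gives $\varepsilon_u\le c_*R\psi(3R)$, and Lemma 1(i) gives
$$\delta_{u+1}\le(1-c_*\psi(3R))\delta_u+\varepsilon_u\le R .$$
As $\delta_0=0$, Young's convolution inequality gives $\sum_{u<t}\delta_u^2\le C\sum_{u<t}\varepsilon_u^2$. By Cauchy–Schwarz, $\sum_{u<t}e_u\le C(1+\sum_{u<t}I_u)^2$.

Put $K'=2\sqrt2\sum_{u<t}I_u$ and $K''=(\sum_{u<t}e_u)^{1/2}$. Then
$$K_t:=K'+K''\le C+C\rho_t\sum_{u\ge0}\psi(c_1\rho_u)\le c_1\rho_t$$
for large $\bar\rho$. The last inequality holds because the series tends to zero as $\bar\rho\to\infty$, by (8) and dominated convergence.

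*Step 2: A comparison inequality.* Let $v\le t$, $\kappa\ge0$ and $z=\Pi z$. Suppose that $f(y_u)\ge f(z)+\kappa$ for $v\le u<t$. We claim that
$$\|y_t-z\|^2+2\kappa(A_t-A_v)\le(\|y_v-z\|+K_t)^2.\tag{13}$$
We argue as in the analysis of inexact gradient methods [12]. Put $D=\max_{v\le u\le t}\|y_u-z\|$. Summing (4) gives $D^2\le\|y_v-z\|^2+K'D+K''^2$, so $D\le\|y_v-z\|+K_t$. Summing (4) once more bounds the left side of (13) by $\|y_v-z\|^2+K'D+K''^2$, which proves the claim.

*Step 3: The best iterate is far out.* Let $v\in[0,t]$ minimize $f(y_v)$. Taking $z=y_v$ in (13) gives $\|y_t-y_v\|\le K_t$.

We claim that $f(y_v)<\mu(\rho_t)$. If $\rho_t=\bar\rho$, this follows from the choice of $x_0$. Otherwise $\rho_t=\varrho_t$. If the claim failed, then (13), applied from time $0$ with $z=z(\rho_t)$ and $\kappa=\Gamma_S(\rho_t)$, would give
$$26m\rho_t^2\le2A_t\Gamma_S(\rho_t)\le(4\sqrt m\,\rho_t+K_t)^2\le25m\rho_t^2,$$
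which is impossible.

*Step 4: The blocks are far apart.* By Step 3, one of the two block values $\xi,\xi'$ of $y_v$ has norm greater than $\rho_t$. Call it $\xi$. Then
$$F(\xi)\le f(y_v)+mG\|\xi-\xi'\|\le F(0)+mG\|\xi-\xi'\| .$$
By (7), $\|\xi-\xi'\|\ge4c_1\rho_t$. At time $t$, agents in different blocks are therefore at distance at least $4c_1\rho_t-\sqrt2(K_t+R)$. This is at least $c_1\rho_t$ when $\bar\rho$ is large.

Thus (12) holds for all $t$. Since $\rho_t\to\infty$, the proof is complete. ∎

## Appendix E

**Lemma 3.** *Under the hypotheses of Theorem 2(a), the partition of Proposition 1 has one block.*

*Proof.* Suppose it has at least two. Then $\|y_t\|\to\infty$. The kernel is regular, so $\ell_t\asymp\log t$. By Proposition 1, the cross edges eventually exceed every power of $\log t$. We also have $r^2\psi(r)\asymp r^{2-2\beta}$ for $r\ge1$. In every late stretch, each cross edge has activity at least $\underline a$ at least once.

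**Case 1: $s\le0$.** There is $\theta\in(0,1]$ such that $2\beta(1-\zeta)<2-\theta$ and
$$f(0)-f(y)\le C(1+\|y\|)^\theta\quad\text{for all }y=\Pi y .$$
Indeed, use (2) if $s>-1$, and the Lipschitz bound if $s=-1$. Put $\nu=(1-\zeta)/(2-\theta)$, so that $2\nu<1$ and $2\beta\nu<1$.

Let $D_v=1+\max_{t\le v}\|y_t\|$. Inequality (6), with $z=0$ and a fixed large $u$, gives $D_v^2\le C+CA_vD_v^\theta$. Hence $D_v\le Cv^\nu$. All cross edges up to time $v$ thus have length at most $Cv^\nu$. Using (6) again,
$$0\le Cv^{2\nu}-\frac34\sum_{t=u}^{v-1}\Delta_t\le Cv^{2\nu}-\frac{c\,v}{\log v}\min\{1,v^{\nu(2-2\beta)}\}.$$
The right side tends to $-\infty$, a contradiction.

**Case 2: $s>0$.** Choose $s'\in(0,s)$ with $2\beta(1-\zeta)<2+s'$. Put $h=f-\sum_{S\in\mathcal P}\inf f_S$, which is nonnegative on block-constant vectors. By (2), for every large $\rho$ there is $z=\Pi z$ with
$$\|z\|\le\rho,\qquad h(z)\le C\rho^{-s'}.\tag{14}$$

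*Step 1: Episodes.* Starting from a large time, group consecutive stretches into *episodes*, as follows. Let an episode begin at time $\sigma$, and let $r$ be the length of the shortest cross edge at that time. The episode ends at the first later starting time $\tau$ of a stretch with $\|y_\tau-y_\sigma\|\ge r/8$. Such a time exists because $\|y_t\|\to\infty$. The next episode begins at $\tau$.

We have $\|y_{t+1}-y_t\|\le\varepsilon_t$, so $y$ moves by $o(1)$ during one stretch. Also $\delta_t\to0$. Hence, throughout $[\sigma,\tau]$:

- $\|y_t-y_\sigma\|\le r/4$;
- every cross edge has length at least $r/2$;
- the initially shortest cross edge has length at most $2r$.

The last property, at time $\tau$, implies $r\ge\log^4\tau$ for late episodes. Put
$$J=\sum_{t=\sigma}^{\tau-1}\alpha_th(y_t),\qquad\Sigma=\sum_{t=\sigma}^{\tau-1}\Delta_t .$$
The bounds on the lengths give
$$\sum_{t=\sigma}^{\tau-1}I_t\le\frac{2\Sigma}{r},\qquad\Sigma\ge\frac{c\,(\tau-\sigma)\,r^{2-2\beta}}{\log\tau}.\tag{15}$$

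*Step 2: Motion requires dissipation.* We claim that
$$J+\Sigma\ge\frac{c\,r^2}{\log^2\tau}.\tag{16}$$
Let $\sigma\le u\le v\le\tau$. Sum (4) with $z=y_u$, and use (5), $h\ge0$ and $\|y_t-y_u\|\le r/2$. This gives
$$\|y_v-y_u\|^2\le2h(y_u)(A_v-A_u)+4\Sigma+1.\tag{17}$$

For each integer $j\ge0$ with $2^{j+1}\le A_\tau-A_\sigma$, consider the times $t$ with $2^j\le A_t-A_\sigma<2^{j+1}$. Since $\alpha_t\le1/2$ at late times, their step sizes add up to at least $2^{j-1}$. So one of these times, $u_j$, satisfies $h(y_{u_j})\le2^{1-j}J$.

Join $y_\sigma$ to $y_\tau$ through $y_{u_0},y_{u_1},\dots$, or directly if there is no such $j$. The step sizes along the first link add up to less than $2$. By (15), its length is at most $C+3\Sigma/r$. Along the link that starts at $u_j$, the step sizes add up to at most $2^{j+2}$. By (17), its squared length is at most $16J+4\Sigma+1$. There are at most $C\log\tau$ links, so
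$$\frac r8\le C+\frac{3\Sigma}{r}+C\log\tau\,\sqrt{J+\Sigma+1}.$$
Since $r\ge\log^4\tau$, this proves (16).

*Step 3: The balance over one episode.* Take $z$ from (14) with $\rho=r/\log^3\tau$. For late episodes $r/2\ge12\rho+4$, so (6) applies. Since $2\langle y_\tau-y_\sigma,z\rangle\le r\rho/2$, it yields
$$\|y_\tau\|^2-\|y_\sigma\|^2\le2h(z)(A_\tau-A_\sigma)-2J-\tfrac34\Sigma+1+\frac{r^2}{2\log^3\tau}.$$
By (16), the last two terms add up to at most $(J+\Sigma)/4$ for late episodes. Also $A_\tau-A_\sigma\le C(\tau-\sigma)\tau^{-\zeta}$. With (14) and (15), we obtain
$$\|y_\tau\|^2-\|y_\sigma\|^2\le(\tau-\sigma)\left[C\tau^{-\zeta}r^{-s'}\log^{3s'}\tau-\frac{c\,r^{2-2\beta}}{\log\tau}\right].\tag{18}$$

*Step 4: Conclusion.* Because $2\beta(1-\zeta)<2+s'$, we can choose $\nu$ slightly larger than $(1-\zeta)/(2+s')$ with $\nu(2\beta-2-s')<\zeta$. For late episodes there are two possibilities.

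- If $r\le\tau^\nu$, the bracket in (18) is negative.
- If $r>\tau^\nu$, the bracket is at most $\tau^{-\kappa}$, where $\kappa$ is any fixed number with $\max\{0,1-2\nu\}<\kappa<\min\{1,\zeta+\nu s'\}$. Such a number exists because $\nu(2+s')>1-\zeta$.

In either case, the increase in (18) is at most $\sum_{t=\sigma}^{\tau-1}t^{-\kappa}$. Summing over episodes gives $\|y_\sigma\|^2=O(\sigma^{1-\kappa})=o(\sigma^{2\nu})$ at their starting times.

Consequently, every late episode has $r\le\sqrt2\|y_\sigma\|+1\le\tau^\nu$, and the first possibility occurs. So $\|y_\sigma\|$ eventually decreases from one episode to the next. This contradicts $\|y_t\|\to\infty$. ∎

## References

[1] Nedić, A., and Ozdaglar, A.: Distributed subgradient methods for multi-agent optimization. IEEE Trans. Automatic Control 54, 48–61 (2009)

[2] Cucker, F., and Smale, S.: Emergent behavior in flocks. IEEE Trans. Automatic Control 52, 852–862 (2007)

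[3] Alaviani, S. Sh., and Elia, N.: Distributed convex optimization with state-dependent (social) interactions and time-varying topologies. IEEE Trans. Signal Processing 69, 2611–2624 (2021)

[4] Alaviani, S. Sh., and Kelkar, A.: Distributed convex optimization with state-dependent (social) interactions over random networks. arXiv:2412.20354 (2024)

[5] Lobel, I., Ozdaglar, A., and Feijer, D.: Distributed multi-agent optimization with state-dependent communication. Math. Program. 129, 255–284 (2011)

[6] Verma, A., Vasconcelos, M. M., Mitra, U., and Touri, B.: Maximal dissent: a state-dependent way to agree in distributed convex optimization. IEEE Trans. Control of Network Systems 10, 1783–1795 (2023)

[7] Ha, S.-Y., Kim, J., Park, J., and Zhang, X.: Complete cluster predictability of the Cucker–Smale flocking model on the real line. Arch. Ration. Mech. Anal. 231, 319–365 (2019)

[8] Cicolani, C., Continelli, E., and Pignotti, C.: Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs. arXiv:2608.27263 (2026)

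[9] Frank, M., and Wolfe, P.: An algorithm for quadratic programming. Naval Res. Logist. Quart. 3, 95–110 (1956)

[10] Ji, Z., and Telgarsky, M.: The implicit bias of gradient descent on nonseparable data. Proc. Conference on Learning Theory (2019)

[11] Nedić, A., Olshevsky, A., Ozdaglar, A., and Tsitsiklis, J. N.: On distributed averaging algorithms and quantization effects. IEEE Trans. Automatic Control 54, 2506–2517 (2009)

[12] Schmidt, M., Le Roux, N., and Bach, F.: Convergence rates of inexact proximal-gradient methods for convex optimization. Advances in Neural Information Processing Systems 24 (2011)
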